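# SUITABLY WEIGHTED KALMAN FILTERS ARE WITHIN O(n^{3/2}) OF MINIMAX FOR BOUNDED NOISE, UNIFORMLY IN TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a linear time-varying system with $n$ states whose noise lies, at each step, in a known ellipsoid. We prove that on any finite horizon the noise covariances of the Kalman filter can be given scalar weights so that its worst-case error, at every time and in every direction, is at most $740\,n^{3/2}$ times that of the best nonlinear estimator. The factor does not depend on the horizon, and no stability, observability or rank condition is needed. The weights come from a fixed point theorem. They depend on future system matrices, and this cannot be avoided. For arbitrary weights we prove a mean-square form of the bound, in which the exponent $3/2$ is sharp. For time-invariant systems with unknown initial state, the ordinary stable steady-state filter loses only $O(n\log n)$. We apply the results to the Hessian filter of Mitter and Toldalagi.

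## 1. INTRODUCTION

Our aim is to find out how much is lost when a system with unknown but bounded noise is estimated by a Kalman filter.

Mitter and Toldalagi [7], following Thomas [11], regard the Hessian along the path of a minimization method as the state of such a system. They obtain a variable metric update from an ellipsoidal filter of the kind introduced by Schweppe [9] and by Bertsekas and Rhodes [1]. These filters replace the separate bounds on the noise at each step by one bound on a weighted sum of squares. The centre of the ellipsoid is then a Kalman estimate, and the weights are free parameters. The optimal estimator, by contrast, propagates a convex set whose complexity grows with time [10]. The case for the linear filter therefore depends on whether its centre is nearly as accurate as the optimal estimate. The elementary comparison over $T$ steps gives a factor $\sqrt T$.

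We show that the horizon can be removed from this comparison.

* For every system and finite horizon there are weights, depending on the system matrices but not on the observations, for which the factor is $O(n^{3/2})$ at all times and in all directions (Theorem 4.2).
* For arbitrary weights, including weights chosen on line, the filter is at least as accurate as the optimal estimator would be under enlarged noise bounds. The weighted root mean square of the enlargement is $O(n^{3/2})$ (Theorem 4.1).
* For a time-invariant system with unknown initial state, the stable steady-state filter with equal weights has factor $O(n\log n)$ (Theorem 5.1).

The second bound is sharp and the third is sharp up to the logarithm. In the first, no linear estimator can guarantee less than order $\sqrt n$ (Theorem 6.1).

Earlier work on set-membership filters optimizes the parameters one step at a time [4], or proves boundedness under observability or detectability conditions (see [3] and its references). The closest comparisons with the optimum cover special cases. For a constant state and one terminal time, the weights of Kiefer and Wolfowitz [6] give the factor $\sqrt n$. Woodruff and Yasuda [12] have an on-line counterpart with an extra factor depending logarithmically on the horizon and a condition number. For a time-invariant system, the inequality of Boyd and Doyle [2], applied to an $H^\infty$ filter, gives a factor $O(n)$ in one prescribed direction. We know of no earlier horizon-independent factor for Kalman filters on general time-varying systems.

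Two ideas in the proof have precedents. Lemma 3.1 is a time-varying version of the argument in [2]. The plan of bounding the entrywise absolute value of a projection and then reweighting was used for electrical flows in [8] and [5]. There the result is a mixture of projections, with a factor polylogarithmic in the size of the graph. Here a single set of weights must serve a whole increasing family of projections.

## 2. THE FILTERING MODEL

Consider the system

$$x_k=A_kx_{k-1}+B_kw_k,\qquad y_k=C_kx_{k-1}+D_kw_k,\qquad |w_k|\le1, \tag{2.1}$$

for $k=1,\dots,T$, with $x_k\in\mathbb R^n$ and $x_0=0$. The matrices are known and arbitrary, and $w_k$, $y_k$ may have any finite dimensions. An uncertain initial state is represented by $w_1$. Process and observation noise may be correlated. If they are bounded separately, each step is split in two.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and a prime for the transpose.

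For $v\in\mathbb R^n$ and positive numbers $\beta=(\beta_1,\dots,\beta_T)$, let

$$\rho_k(v;\beta)=\max\{v'x_k:\ y_1=\dots=y_k=0,\ |w_j|\le\beta_j\text{ for all }j\}. \tag{2.2}$$

We write $\rho_k(v)$ when all $\beta_j=1$.

The number $\rho_k(v;\beta)$ is the least worst-case error of any estimator of $v'x_k$ from $y_1,\dots,y_k$ under the bounds $\beta$. Indeed, a maximizer $w$ in (2.2) cannot be distinguished from $-w$. Conversely, half the difference of two admissible noise sequences with equal outputs is feasible in (2.2), so the midpoint of the consistent values of $v'x_k$ has error at most $\rho_k(v;\beta)$.

Given weights $p_1,\dots,p_T>0$, the *weighted Kalman filter* is the filter designed for independent Gaussian $w_k$ with covariance $I/p_k$. Starting from $\hat x_0=0$ and $P_0=0$, it is

$$\hat x_k=A_k\hat x_{k-1}+K_k(y_k-C_k\hat x_{k-1}), \tag{2.3}$$

$$\begin{aligned}
S_k&=C_kP_{k-1}C_k'+D_kD_k'/p_k,\\
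K_k&=(A_kP_{k-1}C_k'+B_kD_k'/p_k)S_k^{+},\\
P_k&=A_kP_{k-1}A_k'+B_kB_k'/p_k-K_kS_kK_k',
\end{aligned} \tag{2.4}$$

where $^+$ denotes the pseudoinverse.

We use the standard geometric description of this filter. Put $\omega_j=\sqrt{p_j}\,w_j$ and $\omega=(\omega_1,\dots,\omega_T)$, and identify linear functions of $\omega$ with vectors. Let $\Pi_j$ be the projection onto the $j$th block. Let $M_k$ be the span of the components of $y_1,\dots,y_k$, and let $Q_k$ be the orthogonal projection onto $M_k$, with $Q_0=0$.

Under the Gaussian model, $Q_k\omega$ is the conditional mean of $\omega$. Hence, for every $\omega$,

$$(I-Q_k)\omega\ \text{ produces the outputs }y_1=\dots=y_k=0\text{ and the state }x_k-\hat x_k. \tag{2.5}$$

The projections $\Delta_k=Q_k-Q_{k-1}$ onto the innovations are mutually orthogonal. Also $\Pi_jQ_k=Q_k\Pi_j=0$ for $j>k$.

Let $Z_m$ be the span of the components of $x_m-\hat x_m$, and let $E_m$ be the orthogonal projection onto it. Vectors of $Z_m$ are supported on the first $m$ blocks and are orthogonal to $M_m$.

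Outputs after time $m$ depend on $\omega_1,\dots,\omega_m$ only through $x_m$. So the restriction of any $u\in M_T$ to the first $m$ blocks lies in $M_m\oplus Z_m$. If $u\perp M_m$, this restriction lies in $Z_m$ and equals $E_mu$. We have shown:

**Proposition 2.1.** *$E_m$ has rank at most $n$. If $u\in M_T$, $u\perp M_m$ and $i\le m$, then $\Pi_iu=\Pi_iE_mu$.*

## 3. BOUNDS ON THE ESTIMATED NOISE

By (2.5), we must bound each block of $(I-Q_k)\omega$, for all $k$ at once.

Say that numbers $\kappa(i,l)\ge0$, $1\le i<l\le T$, have *cut bound* $\Gamma$ if for every $m$ there are nonnegative vectors $f_m,g_m$ with

$$|f_m|\,|g_m|\le\Gamma,\qquad \kappa(i,l)\le f_m(i)\,g_m(l)\quad\text{whenever } i\le m<l. \tag{3.1}$$

**Lemma 3.1.** *Let $\kappa$ have cut bound $\Gamma$. Let $\mu_l\ge0$ and $b(i,l)\ge0$ satisfy*

$$\sum_{i=r}^{l-1}b(i,l)^2\le\mu_r+\dots+\mu_l\qquad\text{for all } r<l. \tag{3.2}$$

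*Then*

$$\sum_{i<l}\kappa(i,l)\,b(i,l)\sqrt{\mu_l}\ \le\ 32\,\Gamma\sum_l\mu_l. \tag{3.3}$$

*Proof.* By increasing the $\mu_l$ slightly we may assume they are positive. Place the index $i$ at the point $\tau_i=\mu_1+\dots+\mu_{i-1}+\mu_i/2$. Then

$$\mu_i+\dots+\mu_l\le2(\tau_l-\tau_i)\qquad(i<l). \tag{3.4}$$

For real $t$ and integer $s$ put

$$I(t,s)=\{i:2^s\le t-\tau_i<2^{s+2}\},\qquad J(t,s)=\{l:2^s\le\tau_l-t<2^{s+2}\}.$$

Given $i<l$, choose $s$ with $3\cdot2^s\le\tau_l-\tau_i<6\cdot2^s$. The middle third of $[\tau_i,\tau_l]$ has length at least $2^s$, and $(i,l)\in I(t,s)\times J(t,s)$ for every $t$ in it. So the left side of (3.3) is at most

$$\int_{\tau_1}^{\tau_T}\sum_s2^{-s}\sum_{i\in I(t,s)}\ \sum_{l\in J(t,s)}\kappa(i,l)\,b(i,l)\sqrt{\mu_l}\ dt. \tag{3.5}$$

Fix $t$ and choose $m$ with $\tau_m\le t<\tau_{m+1}$. Suppose $I=I(t,s)$ and $J=J(t,s)$ are nonempty. Then $\max I\le m<\min J$. By (3.4), the sum of $\mu_i$ from $\min I$ to $\max J$ is at most $2^{s+4}$. The Cauchy–Schwarz inequality and (3.2) give

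$$\sum_{i\in I}f_m(i)\,b(i,l)\le2^{(s+4)/2}|f_m1_I|\quad(l\in J),\qquad \sum_{l\in J}g_m(l)\sqrt{\mu_l}\le2^{(s+4)/2}|g_m1_J|.$$

Thus the integrand in (3.5) is at most $16\sum_s|f_m1_{I(t,s)}|\,|g_m1_{J(t,s)}|$. An index belongs to $I(t,s)$, or to $J(t,s)$, for at most two values of $s$. So the integrand is at most $32\Gamma$. Finally, $\tau_T-\tau_1\le\sum\mu_l$. ∎

For a general increasing family of projections, the Rademacher–Menshov inequality gives the next estimate with a factor of order $\log^2T$. Proposition 2.1 allows us to replace that factor by one of order $n$.

**Lemma 3.2.** *For every vector $u$,*

$$\sum_i\max_k|\Pi_iQ_ku|^2\le65\,n\,|u|^2. \tag{3.6}$$

*Proof.* Put

$$\mu_l=|\Delta_lu|^2,\qquad b(i,l)=|\Pi_iQ_lu|,\qquad\kappa(i,l)=\|\Pi_i\Delta_l\|.$$

Then $\sum\mu_l\le|u|^2$. For $i\ge r$ we have $\Pi_iQ_lu=\Pi_i(Q_l-Q_{r-1})u$, which gives (3.2).

For $i\le m<l$, Proposition 2.1 gives $\Pi_i\Delta_l=(\Pi_iE_m)(E_m\Delta_l)$. Take $f_m(i)=\|\Pi_iE_m\|_F$ and $g_m(l)=\|E_m\Delta_l\|_F$. Both $|f_m|^2$ and $|g_m|^2$ are at most the rank of $E_m$. So $\kappa$ has cut bound $n$.

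For fixed $i$, the quantity $|\Pi_iQ_ku|^2$ is zero for $k<i$ and at most $\mu_i$ for $k=i$. Since $|a|^2-|a-d|^2\le2|a||d|$ for any vectors $a,d$, its increase from $k=l-1$ to $k=l>i$ is at most

$$2\,|\Pi_iQ_lu|\,|\Pi_i\Delta_lu|\le2\,b(i,l)\,\kappa(i,l)\sqrt{\mu_l}.$$

Summing over $l$ and $i$ and applying Lemma 3.1, we bound the left side of (3.6) by $(1+64n)|u|^2$. ∎

Now define a symmetric nonnegative $T\times T$ matrix $W$ by

$$W_{ii}=1,\qquad W_{il}=\max_k\|\Pi_iQ_k\Pi_l\|\quad(i\ne l). \tag{3.7}$$

**Proposition 3.3.** *For every system and all positive weights, $\|W\|\le520\,n^{3/2}$.*

*Proof.* Let $i\le m<l$. If $k\le m$, then $Q_k\Pi_l=0$. If $k>m$, then $Q_k\Pi_l=(Q_k-Q_m)\Pi_l$, whose range lies in $M_T$ and is orthogonal to $M_m$. In both cases Proposition 2.1 gives

$$\Pi_iQ_k\Pi_l=(\Pi_iE_m)(E_mQ_k\Pi_l).$$

Take $f_m(i)=\|\Pi_iE_m\|_F$ and $g_m(l)=\max_k\|\Pi_lQ_kE_m\|_F$. Then $|f_m|^2\le n$. Applying Lemma 3.2 to each vector of an orthonormal basis of $Z_m$ gives $|g_m|^2\le65n^2$. So $(W_{il})_{i<l}$ has cut bound $\Gamma=\sqrt{65}\,n^{3/2}$.

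For a nonnegative vector $a$, apply Lemma 3.1 with $\mu_l=a_l^2$ and $b(i,l)=a_i$. This gives $a'Wa\le(1+64\Gamma)|a|^2$. The norm of a symmetric nonnegative matrix is the maximum of its quadratic form over nonnegative unit vectors, and $1+64\sqrt{65}<520$. ∎

## 4. SOLUTION OF THE ESTIMATION PROBLEM

Define

$$\beta_j(p)=\sum_iW_{ji}\sqrt{p_i/p_j}\ \ge1. \tag{4.1}$$

These numbers depend on the system matrices and the weights, but not on the noise.

**Theorem 4.1.** *For every system (2.1) and all positive weights, the weighted Kalman filter satisfies*

$$|v'(x_k-\hat x_k)|\le\rho_k(v;\beta) \tag{4.2}$$

*for all $k\le T$, all $v$ and all admissible noise, where $\beta=\beta(p)$. Moreover*

$$\sum_jp_j\beta_j^2\le520^2\,n^3\sum_jp_j. \tag{4.3}$$

*Proof.* We have $|\omega_i|\le\sqrt{p_i}$ and $\|\Pi_j(I-Q_k)\Pi_i\|\le W_{ji}$. Hence $|\Pi_j(I-Q_k)\omega|\le\sqrt{p_j}\,\beta_j$. In the original coordinates, the noise sequence in (2.5) is therefore feasible in (2.2), and so is its negative. This proves (4.2).

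The left side of (4.3) equals $|W\sqrt p\,|^2$, where $\sqrt p=(\sqrt{p_j})_j$. Proposition 3.3 completes the proof. ∎

With equal weights, (4.3) shows that $\beta_j\le520\,n^{3/2}\varepsilon^{-1/2}$ outside a fixed set of at most $\varepsilon T$ steps. So the ordinary Kalman filter is within that factor of the best estimator that has no noise bound on those steps.

We next choose the weights so that there are no exceptional steps.

**Theorem 4.2.** *For every system (2.1) on a finite horizon $T$ there are weights $p_j\in[1/(2T),1]$, depending only on the matrices of all $T$ steps, for which the weighted Kalman filter satisfies*

$$|v'(x_k-\hat x_k)|\le740\,n^{3/2}\rho_k(v) \tag{4.4}$$

*for all $k\le T$, all $v\in\mathbb R^n$ and all admissible noise.*

*Proof.* The space $M_k$ is the image of a fixed subspace under the invertible map $\operatorname{diag}(p_j^{-1/2}I)$. So $Q_k$, and hence $\beta(p)$, is continuous in $p$. The map

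$$\Phi_j(p)=\frac1{2T}+\frac12\cdot\frac{p_j\beta_j(p)^2}{\sum_ip_i\beta_i(p)^2}$$

takes the compact convex set $\{p:\ p_j\ge1/(2T),\ \sum p_j=1\}$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point, (4.3) gives

$$p_j\ge\frac{p_j\beta_j^2}{2\cdot520^2n^3}\qquad\text{for every }j.$$

Thus $\beta_j\le740\,n^{3/2}$ for every $j$, and (4.2) gives (4.4). ∎

**Corollary 4.3.** *If (2.1) is given for all $k\ge1$, there are gains $K_k$, depending only on the whole sequence of system matrices, for which (2.3) satisfies (4.4) for all $k$. There are also centred, possibly degenerate, ellipsoids $\mathcal E_k$, independent of the observations, such that*

$$x_k\in\hat x_k+\mathcal E_k,\qquad\max_{e\in\mathcal E_k}v'e\le740\,n^2\rho_k(v)\quad\text{for all }v.$$

*Proof.* Let $V_k$ be the space of values of $y_k$ produced by noise sequences, of any size, with $y_1=\dots=y_{k-1}=0$. It does not depend on the weights. By (2.5) it contains every innovation $y_k-C_k\hat x_{k-1}$, so only the restriction of $K_k$ to $V_k$ matters.

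For such noise sequences $\hat x_k=K_ky_k$. By (4.4) and homogeneity, the restrictions of the gains supplied by Theorem 4.2 are therefore bounded as $T\to\infty$, for each fixed $k$. Take a diagonal subsequence along which they converge. Then (4.4) passes to the limit.

The set of possible errors at time $k$ is compact, convex and symmetric. By John's theorem it lies in an ellipsoid $\mathcal E_k$ that is contained in $\sqrt n$ times the set. ∎

## 5. TIME-INVARIANT SYSTEMS

Let $A,B,C,D$ be constant and let all weights equal one. Let $P\succeq0$ be a fixed point of (2.4), with corresponding matrices $S$ and $K$. Assume that $F=A-KC$ has spectral radius less than one, and put $H=B-KD$. The worst-case steady-state error of the filter in the direction $v$ is $\sum_{t\ge0}|v'F^tH|$.

Let $\bar\rho_k(v)$ be the supremum in (2.2) when all $\beta_j=1$ and $x_0$ is unrestricted. It is the minimax error when the initial state is unknown. By time invariance it decreases to a limit $\bar\rho(v)$.

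**Theorem 5.1.** *Under these assumptions there is an absolute constant $c$ such that, for all $v$,*

$$\sum_{t\ge0}|v'F^tH|\le c\,n\log(2n)\,\bar\rho(v).$$

*Proof.* We use the argument of [2] in the following form. Suppose $h_t=MF^tH$, $t\ge0$, are consecutive Fourier coefficients of a matrix function of supremum norm at most $\lambda$. Then

$$\sum_{t\ge0}\|h_t\|\le2n\lambda. \tag{5.1}$$

Indeed, the Hankel matrix $(h_{s+t})_{s,t\ge0}$ has rank at most $n$ and norm at most $\lambda$. Its trace norm dominates the sum of the norms of the blocks on the main diagonal, and likewise on the adjacent diagonal.

Add a step $0$ with $x_0=P^{1/2}w_0$, so that (2.3) is the steady-state filter. Write the normalized innovation as $R_lw=(S^+)^{1/2}(y_l-C\hat x_{l-1})$. Then $\Delta_l=R_l'R_l$. For $i\ge1$ the coefficient of $w_i$ in $R_lw$ is $\theta_{l-i}$, where

$$\theta_0=(S^+)^{1/2}D,\qquad\theta_t=(S^+)^{1/2}CF^{t-1}H\ \ (t\ge1),\qquad\theta_t=0\ \ (t<0).$$

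The matrix $R_lR_{l+d}'$ is a projection for $d=0$ and is zero otherwise. Letting $l\to\infty$, we see that $\Theta(z)=\sum\theta_tz^t$ has norm at most one on the unit circle.

Let $1\le i,j\le k$, and put $a=k-j$ and $b=k-i$. Then

$$\Pi_jQ_k\Pi_i=\varphi_{b-a}-\psi_b,\qquad\varphi_d=\sum_t\theta_t'\theta_{t+d},\qquad\psi_b=\sum_{t\ge1}\theta_{a+t}'\theta_{b+t}.$$

The $\varphi_d$ are the Fourier coefficients of $\Theta^*\Theta$, and $\varphi_{-d}=\varphi_d'$. The $\psi_b$ are consecutive coefficients of $\Theta_{>a}^*\Theta$, where $\Theta_{>a}=\sum_{t>a}\theta_tz^t$. Both $(\varphi_{t+1})_{t\ge0}$ and $(\psi_t)_{t\ge0}$ have the form $MF^tH$. So (5.1) gives

$$\sum_{i=1}^k\|\Pi_jQ_k\Pi_i\|\le1+4n+2n\|\Theta_{>a}\|_\infty. \tag{5.2}$$

To bound the last term, put $h=\lceil(a+1)/n\rceil$. Consider the Fourier multiplier that equals $1$ for $|t|\le a$ and decreases linearly to $0$ at $|t|=a+h$. Its kernel is

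$$\frac{\sin(hx/2)\,\sin((2a+h)x/2)}{h\sin^2(x/2)}=O\Big(\min\Big\{a+h,\ \frac1{|x|},\ \frac1{hx^2}\Big\}\Big),\qquad|x|\le\pi.$$

The $L^1$ norm of this kernel is $O(1+\log(1+a/h))=O(\log 2n)$.

The Hankel matrix $(\theta_{s+t+1})$ has rank at most $n$ and norm at most one. Hence $\sum_tt\|\theta_t\|^2\le n$, and

$$\sum_{a<t<a+h}\|\theta_t\|\le\Big(\frac{(h-1)n}{a+1}\Big)^{1/2}\le1.$$

Thus $\Theta-\Theta_{>a}$ differs by at most one from the multiplier applied to $\Theta$. It follows that $\|\Theta_{>a}\|_\infty=O(\log2n)$.

Now take $w_0=0$ and $|w_j|\le1$. By (5.2), the blocks $1,\dots,k$ of $(I-Q_k)w$ are at most $c\,n\log(2n)$ in norm. Block $0$ only sets the initial state. By (2.5),

$$\sum_{t<k}|v'F^tH|\le c\,n\log(2n)\,\bar\rho_k(v).$$

Let $k\to\infty$. ∎

## 6. LOWER BOUNDS

Say that an estimator *loses a factor* $\alpha$ if, at some time and in some direction, its worst-case error is positive and at least $\alpha$ times the minimax error.

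**Theorem 6.1.**

*(a) For every $d\ge1$ there are a system with $n=2d+1$ and weights such that every $\beta$ satisfying (4.2) has $\sum p_j\beta_j^2\ge(d^3/28)\sum p_j$.*

*(b) For every $n\ge2$ there is a system as in Section 5 on which the steady-state filter loses a factor $n-1$.*

*(c) For every $n$ there is a system on which every linear estimator of the state vector loses a factor $\sqrt n/3$.*

*(d) There is an absolute constant $c_0>0$ such that, for large $T$, every rule that chooses $p_k$ from the matrices of steps $1,\dots,k$ loses a factor $c_0\sqrt{T/\log T}$ on some system with $n=3$ and at most $T$ steps.*

*Proof.* For (a) and (b) we use a scalar all-pass function with widely separated poles, the usual example for (5.1):

$$\Theta(z)=\sum_t\theta_tz^t=\prod_{s=1}^d\frac{a_s-z}{1-a_sz},\qquad a_s=\tanh((2s-1)\Lambda).$$

Put $r_s=\tanh(2s\Lambda)$ for $0\le s\le d$. As $\Lambda\to\infty$, $\Theta(r_s)\to(-1)^s$, and in particular $\theta_0\to1$. The variation of $\Theta$ on $[0,1]$ is at most $\sum_{t\ge1}|\theta_t|$. So we may fix $\Lambda$ with

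$$\theta_0\sum_{t\ge1}|\theta_t|>d. \tag{6.1}$$

Each factor of $\Theta$ is realized by a plane rotation. Thus $\Theta$ is the transfer function from $u$ to $\nu$ of a stable recursion

$$(\xi_b,\nu_b)=U(\xi_{b-1},u_b),\qquad\xi_b\in\mathbb R^d, \tag{6.2}$$

with $U$ orthogonal. As linear functions of $(\xi_0,u_1,u_2,\dots)$, the outputs $\nu_1,\dots,\nu_b$ and the components of $\xi_b$ are orthonormal.

(a) Let $N=2^d$. For each of the $N-1$ dyadic intervals $I\subset\{1,\dots,N\}$ of length at least two, let $h_I$ be the Haar function equal to $\pm|I|^{-1/2}$ on the two halves of $I$. The state consists of $\xi$, $\nu$, and one register for each of the $d$ lengths.

The first step has weight one and sets $\xi_0=w_1$. Choose $b_0$ with $\sum_{t<b_0}|\theta_t|\ge d$, and run $2b_0$ blocks.

Block $b$ begins with a step (6.2), with noise $u_b$ and weight one. Then, for $t=1,\dots,N$, it performs the following steps, each of weight $1/N$. For every interval $I$ beginning at $t$, one step stores a new scalar noise $w_I$ in the register for its length. One further step observes

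$$y_{b,t}=N^{-1/2}\nu_b+\sum_{I\ni t}h_I(t)\,\omega_I,\qquad\omega_I=N^{-1/2}w_I.$$

There are no other observations. The total weight is at most $1+6b_0\le7b_0$.

The Haar functions and the constant $N^{-1/2}$ form an orthonormal basis. So the $y_{b,t}$ are orthonormal functions of the scaled noise. The filter therefore estimates $\omega_I$ by $\sum h_I(t)y_{b,t}$, summed over the $t$ observed so far.

Fix $b>b_0$. Take $\xi_0=0$, all $w_I=0$, and signs $u_1,\dots,u_b$ for which $\nu_b\ge d$. When the first half of $I$ has been observed, the error in $\omega_I$ is $\tfrac12\nu_b(|I|/N)^{1/2}$. For the register holding $w_I$, the right side of (4.2) is at most $\beta_I$. Hence

$$p_I\beta_I^2\ge\frac{d^2|I|}{4N}.$$

The sum over $I$ is at least $d^3/4$, and there are $b_0$ such blocks. This proves (a).

(b) Take $d=n-1$, the state $(\xi_k,u_k)$, the noise $u_k$ and the output $\nu_k$. By orthonormality the steady-state filter is $\hat\xi_k=0$, $\hat u_k=\theta_0\nu_k$, which is stable. Its worst-case error in $u_k$ exceeds $d$ by (6.1). The estimate $0$ has error at most one.

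(c) Let $x=\sqrt n\,w_1$ remain constant. For each $b\in\{\pm1\}^n$, let one step observe $y_b=b'x+w_b$. At the final time $\rho_T(b)\le1$ for every $b$.

Suppose $\hat x=\sum_b\ell_by_b$ has error at most $\alpha$ in all these directions, and put $V=\sum_b\ell_bb'$. Taking $x=\sqrt n\,e_i$ and all $w_b=0$ gives $V_{ii}\ge1-\alpha/\sqrt n$. Taking $x=0$ gives $\sum_b|v'\ell_b|\le\alpha$ for every sign vector $v$. By Khintchine's inequality, the mean of $|v'\ell_b|$ over $v$ is at least $|\ell_b|/\sqrt3$. Therefore

$$n-\alpha\sqrt n\le\operatorname{tr}V\le\sqrt n\sum_b|\ell_b|\le\alpha\sqrt{3n},$$

and $\alpha>\sqrt n/3$.

(d) Let $a=2c_0\sqrt{T/\log T}$, with $c_0$ so small that $(1+a^{-2})^{T-2}\ge1+a^2$ for large $T$. Let $w_k\in\mathbb R^3$, with components denoted by superscripts.

Two state coordinates are constant: $x^1=aw_1^1$ and $x^2=w_1^2$. The third is $x_k^3=w_k^3$. At each step $k\ge2$ we observe $x^1+aw_k^1$ and $x^2+aw_k^2$. Let $p_1,\dots,p_{T-1}$ be the weights that the rule chooses, and put $m_k=p_1+\dots+p_k$.

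Suppose first that $a^2p_k\le m_k$ for some $2\le k\le T-1$. End the system with a step $k+1$ that observes $x^1-x_k^3$ exactly. The minimax error in $x^1$ is then at most one. Take $w_1^1=-1$, $w_j^1=1$ for $2\le j\le k$, and all other noise zero. The error of the filter is $am_k/(m_k+a^2p_k)\ge a/2$.

Otherwise $m_k>(1+a^{-2})m_{k-1}$ for all these $k$, so $m_{T-1}-p_1\ge a^2p_1$. Take $w_j^2=1$ for $j\ge2$ and all other noise zero. At time $T-1$ the error in $x^2$ is

$$\frac{a\,(m_{T-1}-p_1)}{m_{T-1}-p_1+a^2p_1}\ge\frac a2,$$

while the minimax error is at most one. ∎

## 7. CONSEQUENCES FOR VARIABLE METRIC METHODS

Let $f:\mathbb R^n\to\mathbb R$ have a Hessian $G(\cdot)$ that is $L$-Lipschitz in the operator norm. Let $\xi_0,\dots,\xi_T$ be the iterates of any method, and put

$$s_k=\xi_k-\xi_{k-1},\quad\sigma_k=|s_k|>0,\quad z_k=\nabla f(\xi_k)-\nabla f(\xi_{k-1}),\quad G_k=G(\xi_k).$$

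Suppose that an initial estimate satisfies $\|G_0-\hat G_0\|\le\delta$.

Fix a unit vector $e$, and put $x_k=(G_k-\hat G_0)'e$ and $y_k=e'(z_k-\hat G_0s_k)$. The derivative of $t\mapsto G(\xi_{k-1}+ts_k)e$ is almost everywhere of the form $L\sigma_ku(t)$ with $|u(t)|\le1$. Let

$$a_k=\int_0^1u(t)\,dt,\qquad b_k=\frac{\sqrt{12}}{\sigma_k}\int_0^1\big(\tfrac12-t\big)s_k'u(t)\,dt.$$

Bessel's inequality gives $|a_k|^2+b_k^2\le1$, and integration gives

$$x_k=x_{k-1}+L\sigma_ka_k,\qquad y_k=s_k'x_{k-1}+L\sigma_k\Big(\frac{s_k'a_k}2+\frac{\sigma_kb_k}{\sqrt{12}}\Big). \tag{7.1}$$

With an initial step $x_0=\delta w_0$, this is a system (2.1) with $n$ states. It is the model of [7], written for one row of the Hessian. Its matrices do not depend on $e$.

Put $q_k=L^2\sigma_k^2/p_k$ and $P_0=\delta^2I/p_0$. The weighted Kalman filters for all $e$ combine into the rank-one update

$$\hat G_k=\hat G_{k-1}+(z_k-\hat G_{k-1}s_k)K_k',\qquad K_k=\frac{(P_{k-1}+\frac{q_k}2I)s_k}{s_k'(P_{k-1}+\frac{q_k}3I)s_k}, \tag{7.2}$$

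$$P_k=P_{k-1}+q_kI-K_ks_k'\big(P_{k-1}+\tfrac{q_k}2I\big). \tag{7.3}$$

After rescaling $P_k$, the filter of [7] corresponds to $p_k=\sigma_k\prod_{j<k}(1+\sigma_j)$. Here we read the denominators in its equations (2.20) and (2.21) with the coefficient $1/3$, as its equations (2.22), (2.24) and (5.4) indicate.

Let $\rho_k$ be the minimax error (2.2) for (7.1). Applying Theorems 4.1 and 4.2 for every $e$, we obtain:

**Theorem 7.1.** *(a) For arbitrary nonzero steps and positive weights, which may be chosen during the iteration, there are $\beta_0,\dots,\beta_T\ge1$ satisfying (4.3) such that*

$$|(G_k-\hat G_k)v|\le\rho_k(v;\beta)\qquad\text{for all }k\le T\text{ and all }v.$$

*(b) For every given sequence of nonzero steps there are weights, depending on that sequence and on $L$ and $\delta$, such that*

$$|(G_k-\hat G_k)v|\le740\,n^{3/2}\rho_k(v)\qquad\text{for all }k\le T\text{ and all }v.$$

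In (a) the comparison is with the best estimator for the model in which the initial bound is $\beta_0\delta$ and the Lipschitz constant on step $j$ is $\beta_jL$. In both parts optimality is measured within the model (7.1). That model uses the Lipschitz bound only along the steps and does not use the symmetry of the Hessian.

The authors of [7] also wanted an estimate that is symmetric and satisfies the secant equation. This costs at most a factor three in either bound. Write $r(v)$ for the right side of that bound. Taking $a_k=v/(2|v|)$, $b_k=-\sqrt3\,s_k'a_k/\sigma_k$ and no earlier noise shows that $r(v)\ge L\sigma_k|v|/2$. The mean Hessian over step $k$ is within $L\sigma_k/2$ of $G_k$. It therefore belongs to the convex set

$$\{X=X':\ Xs_k=z_k,\ \ |(X-\hat G_k)v|\le2r(v)\text{ for all }v\}.$$

So this set is nonempty, and each of its members satisfies $|(X-G_k)v|\le3r(v)$ for all $v$.

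Theorem 7.1 concerns the accuracy of the Hessian estimate and does not assert a rate of convergence for the iterates. Two questions about Theorem 4.2 remain open. Its best exponent lies between $1/2$ and $3/2$, and we have not determined it. Also, although proposed weights can be checked by evaluating (4.1), we have no polynomial-time method for finding them.
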